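# Doubly-Adaptive MCMC for the Gibbs Partition Function via Chebyshev's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddadan, Zhuang, Cousins and Upfal showed how to estimate a Gibbs partition function with a number of Markov chain steps whose high-precision term is insensitive to the supplied bound on the relaxation time. Their main theorem is a guarantee for multiplicative MCMC mean estimation. Its proof combines progressive sampling with Hoeffding and Bernstein inequalities for Markov chains. We give a short, self-contained proof of the guarantee from one covariance bound, Chebyshev's inequality and a median. The reason this is possible is that a single pilot run fits within the budget and already determines the sample size. The argument also removes an iterated logarithm from the bound.

## 1 Introduction

Normalizing a Gibbs distribution requires a sum over exponentially many states. The standard randomized approach expresses this sum, the *partition function*, through expectations at a sequence of temperatures, and estimates them by Markov chain Monte Carlo (MCMC).

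A rigorous estimate needs a prior bound $T$ on the relaxation time of the chain, and available bounds are often pessimistic. For relative error $\varepsilon$, a black-box estimator pays in proportion to $T/\varepsilon^2$. Haddadan, Zhuang, Cousins and Upfal [6] showed that $T$ need only multiply $1/\varepsilon$. The coefficient of $1/\varepsilon^2$ is then governed by the true, unknown behavior of the chain.

In this work we prove that result by a second-moment argument. We replace the doubling loop of [6] with three consecutive runs. The first finds the scale of the mean, the second measures the variance, and the third produces the estimate.

### 1.1 Preliminaries and Prior Work

For a finite set $\Omega$, a Hamiltonian $H$ and an inverse temperature $\beta$, let
$$Z(\beta)\doteq\sum_{x\in\Omega}e^{-\beta H(x)},\qquad \pi_\beta(x)\doteq e^{-\beta H(x)}/Z(\beta).$$

**Problem 1.** Given $\beta_0<\beta$ and $\varepsilon,\delta\in(0,1)$, estimate $Q\doteq Z(\beta)/Z(\beta_0)$ to within a factor $1\pm\varepsilon$, with probability at least $1-\delta$.

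**Cooling Schedules.** Fix a schedule $\beta_0<\dots<\beta_\ell=\beta$, such as the one analyzed by Kolmogorov [11], and put $\Delta_i\doteq\beta_{i+1}-\beta_i$. Huber's *paired product estimator* [8] uses
$$F(x)\doteq\prod_{i=0}^{\ell-1}e^{-\Delta_iH(x_i)/2},\qquad G(x)\doteq\prod_{i=0}^{\ell-1}e^{\Delta_iH(x_{i+1})/2},$$
where the $x_i\sim\pi_{\beta_i}$ are independent. The $i$th factors have means $Z(\beta_i+\Delta_i/2)/Z(\beta_i)$ and $Z(\beta_i+\Delta_i/2)/Z(\beta_{i+1})$. Hence $Q=\mathbb E[F]/\mathbb E[G]$, and Problem 1 reduces to mean estimation.

**MCMC Mean-Estimators.** The estimator RelMeanEst of [6] builds on DynaMITE, due to Cousins, Haddadan and Upfal [3]. It averages over blocks of a trajectory and estimates the block variance from two independent chains. We keep both ideas.

RelMeanEst then doubles its sample until a confidence interval is narrow enough. Each round applies the Bernstein inequality of Jiang, Sun and Fan [10], which is proved by Kato's perturbation theory, to both the variance and the mean. A Hoeffding inequality covers the last round, and a variance comparison from [3] gives the final bound. Huang and Li [7] have an elementary Bernstein-type inequality, but it has range times standard deviation in place of the variance, which is too weak for this purpose.

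**Pilot Runs and Medians.** Our three-run design is adapted from the algorithm of Dagum, Karp, Luby and Ross for independent samples [4]; see also [5]. Amplification by medians goes back to Jerrum, Valiant and Vazirani [9], and Niemiro and Pokarowski [14] develop it for MCMC. Starting all repetitions from points of one trajectory is the expander-walk technique of [1, 2].

### 1.2 Our Main Contributions

- We prove the guarantee of [6, Thm. 2.2], and with it the partition function bound [6, Thm. 2.4], without progressive sampling, confidence intervals, or Hoeffding or Bernstein inequalities.
- The factor $\ln(\ln(b/(a\varepsilon))/\delta)$ improves to $\ln(2/\delta)$.
- The variance comparison follows in a few lines from the same covariance bound. No result of [3] or [6] is assumed.

## 2 Algorithms

This section states the estimator and its guarantees. The complete proofs are in §A.1–A.3.

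**Notation and Setting Parameters.** Let $P$ be a finite ergodic chain with stationary law $\pi$, and let $\Pi$ be the projection onto constants in $L^2(\pi)$. Assume $\lambda\doteq\|P-\Pi\|<1$. For reversible chains, including Glauber dynamics and its products, $\lambda$ is the second largest absolute eigenvalue; §A.4 explains why the norm is needed otherwise.

Let $\tau\doteq\lceil1/(1-\lambda)\rceil$ be the relaxation time, rounded up, so that $\lambda^\tau\le1/e$. The algorithm is given an integer $T\ge\tau$. We write $\tau_{\rm mix}$ for the $1/4$-mixing time and $\pi_{\min}$ for the least stationary probability.

The function $f$ takes values in $[a,b]$ with $a\ge0$, and has mean $\mu>0$ under $\pi$. Put $R\doteq b-a$. All implied constants are absolute.

### 2.1 Relative trace variance and PilotMeanEst

**Definition 2.1 (Relative trace variance [6]).** Let $v_t$ be the variance of $\frac1t\sum_{i=1}^tf(X_i)$ along a stationary trajectory. Then $\mathrm{Reltrv}^t[f]\doteq v_t/\mu^2$.

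The target cost is
$$M\doteq\frac{TR}{\mu\varepsilon}+\frac{\tau\,\mathrm{Reltrv}^{\tau}[f]}{\varepsilon^2}.$$

Our basic tool says that, for second moments, blocks of length at least $\tau$ behave like independent samples.

**Lemma 2.1.** Cut a stationary trajectory into consecutive blocks of $t\ge\tau$ states. Let $Z_j$ be a fixed function of the $j$th block, with mean $z$ and variance $w$. For each $k$, we have $\mathbb V[Z_1+\dots+Z_k]\le5kw$, and with probability at least $0.99$,
$$|Z_1+\dots+Z_k-kz|\le\sqrt{500kw}.\tag{1}$$
If $w\le Bz$ with $B>0$, the right side is at most $kz/2+250B$.

The next lemma removes $T$ from the variance term. For lazy reversible chains, a comparison of this form appears in [3, Lemma 2.1].

**Lemma 2.2.** For every integer $T\ge\tau$, we have $Tv_T\le40\,\tau v_\tau$.

**PilotMeanEst.** By (1), about $v_T/(\varepsilon\mu)^2$ blocks suffice to estimate $\mu$. The budget $M$ allows a pilot of $n\approx R/(\varepsilon\mu)$ blocks, and we can find such an $n$ by waiting for the block averages to add up to about $R/\varepsilon$. Over $n$ blocks, the normalized squared differences between two chains add up to $D\approx nv_T/R^2$. Thus $nD\approx v_T/(\varepsilon\mu)^2$ is the sample size we want. A constant additive error in $D$ costs only $O(n)$ further blocks, so a crude estimate is enough.

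> **Algorithm 1: Trial$(x_1,x_2,x_3,x_4)$**
>
> Use four independent trajectories started at $x_1,\dots,x_4$, generated as needed. Let $Y^{(c)}_j$ be the average of $f$ over the $j$th block of $T$ states of trajectory $c$.
>
> 1. Let $n$ be the least $k$ with $Y^{(1)}_1+\dots+Y^{(1)}_k\ge1000R/\varepsilon$.
> 2. Set $D\gets R^{-2}\sum_{j=1}^n\bigl(Y^{(2)}_j-Y^{(3)}_j\bigr)^2$.
> 3. Set $N\gets n\lceil2+D/125\rceil$ and return $\frac1N\sum_{j=1}^NY^{(4)}_j$.

**Lemma 2.3.** There is an absolute constant $C$ such that the following holds. If $R>\varepsilon a$ and $(x_1,\dots,x_4)\sim\pi^{\otimes4}$, then with probability at least $0.96$, Trial takes at most $CM$ steps and returns a value within $\varepsilon\mu/2$ of $\mu$.

> **Algorithm 2: PilotMeanEst**
>
> 1. If $R\le\varepsilon a$, return $a$. Otherwise set $h\gets\lceil\log_2(16/\delta)\rceil$.
> 2. *(Warm start.)* From arbitrary states, run four independent copies of the chain for $\lceil T\ln(1/\pi_{\min})\rceil$ steps.
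> 3. Continue them, recording their joint state after every $8T$ steps, to obtain $W_1,\dots,W_{3h}$.
> 4. Run Trial$(W_1),\dots,$ Trial$(W_{3h})$ with fresh randomness, one step of each in turn. When $2h$ have finished, stop and return the median of their outputs.

**Theorem 2.4 (Efficiency and Correctness).** With probability at least $1-\delta$, the output $\hat\mu$ of PilotMeanEst satisfies $(1-\varepsilon)\hat\mu\le\mu\le(1+\varepsilon)\hat\mu$, and the number of Markov chain steps after the warm start is
$$O\!\left(\ln\frac2\delta\,\left(\frac{TR}{\mu\varepsilon}+\frac{\tau\,\mathrm{Reltrv}^{\tau}[f]}{\varepsilon^2}\right)\right).\tag{2}$$
If also $T\ge\tau_{\rm mix}$, the warm start may be skipped, and (2) counts every step.

This contains the guarantee of [6, Thm. 2.2]. There the step bound has the factor $\ln(\ln(b/(a\varepsilon))/\delta)$ and holds with probability $1-\delta/(3I)$, where $I\le1+2\log_2(b/(a\varepsilon))$ is the number of rounds. To obtain that form, apply Theorem 2.4 with $\delta/(3I)$ in place of $\delta$.

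The standing convention in [6] is that $T$ bounds both the mixing and the relaxation time. When $T$ bounds only the latter, RelMeanEst performs the same warm start on two copies, and its stated bound leaves those steps out.

### 2.2 Doubly adaptive estimation of the partition function

Fix any cooling schedule. As in [6], consider the product chain that updates a uniformly chosen coordinate $x_i$ by a Gibbs chain for $\pi_{\beta_i}$. Let $\tau_{\rm prx}\le T$ be its relaxation time, and put
$$\mathrm{relR}\doteq\mathrm{Range}(F)/\mathbb E[F]+\mathrm{Range}(G)/\mathbb E[G].$$

**Corollary 2.5.** Given the schedule, two calls to PilotMeanEst solve Problem 1. With probability at least $1-\delta$, their number of steps, counted as in Theorem 2.4, is
$$O\!\left(\ln\frac2\delta\left(\frac{T\cdot\mathrm{relR}}{\varepsilon}+\frac{\tau_{\rm prx}\bigl(\mathrm{Reltrv}^{\tau_{\rm prx}}[F]+\mathrm{Reltrv}^{\tau_{\rm prx}}[G]\bigr)}{\varepsilon^2}\right)\right).$$

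This is the bound of [6, Thm. 2.4], with $O$ in place of $\tilde O$.

## 3 Conclusions: advantages and limitations of the argument

The term $TR/(\mu\varepsilon)$ pays for learning the sample size in one pilot. Each estimate then needs to hold only with constant probability, so second moments suffice and there is no union bound over rounds.

**Limitations.** We have not optimized constants or run experiments. As in the proof in [6], the cost of generating the schedule is not counted.

Our estimator also differs from RelMeanEst. Some change is unavoidable, because the printed pseudocode can fail with probability one (§A.4). For readers who want the doubling loop itself, §A.5 proves the original bound for a corrected version. Theorem 2.4 uses neither of these two sections.

## A Appendix

### A.1 Missing proofs: trace variance properties

We start with two observations.

First, along a stationary trajectory, let $U$ depend on the states up to time $i$, and let $V$ depend on the states from time $i+s$ on. Then
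$$|\mathrm{Cov}(U,V)|\le\lambda^s\sqrt{\mathbb V[U]\,\mathbb V[V]}.\tag{3}$$
To see this, center $U$ and $V$, and set $u(x)=\mathbb E[U\mid X_i=x]$ and $u'(x)=\mathbb E[V\mid X_{i+s}=x]$. By the Markov property, the covariance is $\langle u,P^su'\rangle$. Both functions have mean zero, and conditioning does not increase $L^2$ norms.

Second, independent copies of the chain, advanced simultaneously, form a chain with the same $\lambda$. Indeed, split each factor $L^2(\pi)$ into constants and mean-zero functions. This splits the tensor product into orthogonal invariant subspaces. On a subspace with $j$ mean-zero factors, the operator has norm $\lambda^j$.

*Proof of Lemma 2.1.* Blocks $j$ and $j+d$ are more than $(d-1)\tau$ steps apart, so (3) gives $|\mathrm{Cov}(Z_j,Z_{j+d})|\le e^{-(d-1)}w$. Therefore
$$\mathbb V[Z_1+\dots+Z_k]\le kw\Bigl(1+\frac2{1-1/e}\Bigr)\le5kw.$$
Chebyshev's inequality gives (1). The last claim is the inequality $\sqrt{kz\cdot500B}\le(kz+500B)/2$. ∎

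*Proof of Lemma 2.2.* Let $S_{i,j}\doteq\sum_{i<t\le j}(f(X_t)-\mu)$ and $\sigma_t\doteq\|S_{0,t}\|_2$, so that $tv_t=\sigma_t^2/t$. Write $T=q\tau+r$ with $q\ge1$ and $0\le r<\tau$. Lemma 2.1 gives $\sigma_{q\tau}\le\sqrt{5q}\,\sigma_\tau$.

For the remainder, use the identity
$$S_{0,r}-S_{2\tau,2\tau+r}=S_{0,2\tau}-S_{r,2\tau+r}.$$
The two sums on the left are more than $\tau$ steps apart. By (3), the left side has variance at least $2(1-1/e)\sigma_r^2\ge\sigma_r^2$. The right side consists of four sums of length $\tau$, so its norm is at most $4\sigma_\tau$. Hence $\sigma_r\le4\sigma_\tau$, and
$$Tv_T\le\frac{(\sigma_{q\tau}+\sigma_r)^2}{q\tau}\le(\sqrt5+4)^2\,\frac{\sigma_\tau^2}{\tau}\le40\,\tau v_\tau.\qquad∎$$

### A.2 PilotMeanEst

*Proof of Lemma 2.3.* Write $v=v_T$. A block average $Y$ lies in $[a,b]$, so $v\le\mathbb E(Y-a)^2\le R\mu$. Also $\mu\le a+R<2R/\varepsilon$. Each line of Trial uses trajectories independent of the earlier lines, so we may condition on $n$ and $N$ when applying Lemma 2.1.

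*Line 1.* Let $\kappa=1000R/\varepsilon$, so that $\kappa/\mu>500$ and $250R<\kappa/4$. Apply Lemma 2.1 twice with $B=R$. Except with probability $0.02$:

- at $k=\lfloor\kappa/(2\mu)\rfloor$, the sum is at most $3k\mu/2+250R<\kappa$;
- at $k=\lfloor3\kappa/\mu\rfloor\ge5\kappa/(2\mu)$, the sum is at least $k\mu/2-250R>\kappa$.

The partial sums are nondecreasing, so
$$\frac{500R}{\varepsilon\mu}\le n\le\frac{3000R}{\varepsilon\mu}.\tag{4}$$

*Line 2.* The summands of $D$ lie in $[0,1]$ and have mean $2v/R^2$. Apply Lemma 2.1 to the pair of chains with $B=1$. Except with probability $0.01$,
$$nv/R^2-250\le D\le3nv/R^2+250.$$
Together with (4), this gives
$$\frac{2000\,v}{(\varepsilon\mu)^2}\le\frac{n^2v}{125R^2}\le N\le5n+\frac{3n^2v}{125R^2}.\tag{5}$$

*Line 3.* By (1) and (5), except with probability $0.01$, the error is at most $\sqrt{500v/N}\le\varepsilon\mu/2$.

By (4) and (5), the number of steps is
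$$T(3n+N)=O\Bigl(\frac{TR}{\varepsilon\mu}+\frac{Tv}{(\varepsilon\mu)^2}\Bigr),$$
which is $O(M)$ by Lemma 2.2. ∎

*Proof of Theorem 2.4.* If $R\le\varepsilon a$, then $a\le\mu\le(1+\varepsilon)a$ and no steps are taken. Otherwise $\mu<2R/\varepsilon$, so $T\le2M$, and line 3 costs $O(hM)$.

Imagine every trial run to completion, and call it *bad* if it violates either conclusion of Lemma 2.3. Suppose fewer than $h$ trials are bad. Then at least $2h$ finish within $CM$ steps each, so line 4 costs at most $3hCM$. Fewer than half of the collected outputs are bad, so $|\hat\mu-\mu|\le\varepsilon\mu/2$. In particular $\hat\mu\ge\mu/2$, and so $|\hat\mu-\mu|\le\varepsilon\hat\mu$.

It remains to show that any $h$ specified trials are all bad with probability at most $16\cdot16^{-h}$. There are at most $2^{3h}$ choices of these trials, so the failure probability is then at most $16\cdot2^{-h}\le\delta$. Let $p(x)$ be the probability that Trial$(x)$ is bad. By Lemma 2.3, its mean $\bar p$ under $\pi^{\otimes4}$ is at most $0.04$.

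*Without the warm start, when $T\ge\tau_{\rm mix}$.* After $8T$ steps from any state, each copy is within $2^{-8}$ of $\pi$ in total variation [13, §4.5]. Given the earlier starting states and trials, each trial is therefore bad with probability at most $0.04+4\cdot2^{-8}<1/16$. The claim follows.

*With the warm start.* Let $P_4$ be the chain of four copies, and let $\Pi_4$ be its projection onto constants. First suppose this chain is stationary. Trials $i_1<\dots<i_h$ are then all bad with probability
$$\mathbb E\prod_{j=1}^hp(W_{i_j})=\bigl\langle\sqrt p,\;A_1\cdots A_{h-1}\sqrt p\bigr\rangle,\qquad A_j\doteq\sqrt p\;P_4^{\,8T(i_{j+1}-i_j)}\sqrt p,$$
where $\sqrt p$ acts in $A_j$ by multiplication. The operator $\sqrt p\,\Pi_4\sqrt p$ has norm $\bar p$, and each of these powers of $P_4$ is within $e^{-8}$ of $\Pi_4$ in norm. Thus $\|A_j\|\le\bar p+e^{-8}<1/16$. Since $\|\sqrt p\|^2=\bar p$, the probability is at most $16^{-h}$.

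Finally, after $t\ge T\ln(1/\pi_{\min})$ steps,
$$\frac{P^t(x,y)}{\pi(y)}=1+\frac{\langle\mathbf 1_x,(P^t-\Pi)\mathbf 1_y\rangle}{\pi(x)\pi(y)}\le1+\frac{\lambda^t}{\pi_{\min}}\le2.\tag{6}$$
So replacing four stationary copies with four warm-started copies multiplies the probability of any event by at most $16$. ∎

### A.3 Missing proof for the partition function

*Proof of Corollary 2.5.* Estimate $\mathbb E[F]$ and $\mathbb E[G]$, each with precision $\varepsilon'=\varepsilon/(2+\varepsilon)$ and failure probability $\delta/2$. Let $\hat Q$ be the ratio of the estimates. Since $(1+\varepsilon')/(1-\varepsilon')=1+\varepsilon$, success of both calls gives $(1+\varepsilon)^{-1}\le\hat Q/Q\le1+\varepsilon$. The step bound is the sum of the two bounds (2). ∎

### A.4 Two remarks on the original statement

*The printed pseudocode needs a correction.* In Algorithm 1 of [6], take independent samples, so that the eigenvalue bound is $\Lambda=0$. Let $[a,b]=[1,1.04]$, $\varepsilon=0.01$ and $\mu=1.001$. Then $I=1$. With $L=\ln(3/\delta)>1$, the only round has $m_1\le8L+1\le10L$ samples per chain. Its confidence radius is at least $10RL/m_1\ge R$, so the clipped interval is all of $[a,b]$. The output is therefore always $1.02$, although $\mu<0.99\cdot1.02$.

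*Without reversibility, eigenvalues do not suffice.* Consider the chain on $\{0,1\}^d$ that drops the first bit and appends a uniform one. All its nontrivial eigenvalues are zero. If $f$ counts the ones, then $v_1=d/4$ while $tv_t\to d^2/4$. Thus the variance comparison used in [6] fails if $\tau$ is defined by eigenvalues. The norm we use is the parameter in [10, Thm. 1.1].

### A.5 The doubling loop, corrected

Let $a>0$. Return $a$ if $R\le\varepsilon a$, and otherwise warm-start two chains, with block averages $Y_j,Y'_j$ over blocks of length $T$. For a sufficiently large absolute constant $c$, put
$$J=\Bigl\lceil\log_2\frac{2cb}{a\varepsilon}\Bigr\rceil,\qquad L=\ln\frac{16J}\delta,\qquad\alpha=\frac{RL}{b\varepsilon}.$$
In round $i=1,\dots,J$, use the first $m=\lceil2^i\alpha\rceil$ blocks. Let $\bar Y$ and $\hat v$ be the averages of $(Y_j+Y'_j)/2$ and $(Y_j-Y'_j)^2/2$, and set
$$\rho=12\sqrt{\hat vL/m}+123RL/m.$$
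Return the midpoint of $[\bar Y-\rho,\bar Y+\rho]\cap[a,b]$ if the half-width is at most $\varepsilon$ times the midpoint, or if $i=J$. This is RelMeanEst with adjusted constants and round limit.

**Proposition A.1.** With probability at least $1-\delta$, this procedure has the accuracy in Theorem 2.4 and takes $O(LM)$ steps after the warm start.

*Proof.* We first derive a tail bound, by a version of the León–Perron comparison [12]. In the setting of Lemma 2.1, suppose $Z_j$ is centered and $|Z_j|\le B$. Alternate blocks form a stationary Markov chain. By (3), its operator $K$ satisfies
$$\|Ku\|^2\le\tfrac12(\mathbb Eu)^2+\tfrac12\mathbb Eu^2.$$

For $|\theta|\le1/(8B)$, let $g=\exp(\theta Z-4\theta^2w)$, a function of one block. The inequality $e^x/(2-e^x)\le1+2x+5x^2$, valid for $|x|\le1/4$, gives
$$\mathbb E\frac g{2-g}\le1-3\theta^2w+80\theta^4w^2\le1.$$
By Cauchy–Schwarz, $(\mathbb E[\sqrt g\,u])^2\le\mathbb E[(2-g)u^2]$, and hence $\|K(\sqrt g\,u)\|\le\|u\|$. Iterating from $u=1$ shows that the product of $\sqrt g$ over the odd blocks has mean at most $1$, and likewise over the even blocks. By Cauchy–Schwarz again, the product of $g^{1/4}$ over all $m$ blocks has mean at most $1$.

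Apply Markov's inequality with $\theta=\pm\min\{\sqrt{L/(mw)},1/(8B)\}$. Except with probability $2e^{-L}$,
$$\Bigl|\frac1m\sum_{j\le m}Z_j\Bigr|\le8\sqrt{wL/m}+32BL/m.$$

Now apply this to $\bar Y$ and $\hat v$ in every round, and write $v=v_T$. By (6), except with probability $4\cdot4Je^{-L}=\delta$, every round satisfies
$$|\bar Y-\mu|\le8\sqrt{vL/m}+32RL/m,\qquad|\hat v-v|\le v/2+64R^2L/m.$$
It follows that $|\bar Y-\mu|\le\rho=O(\sqrt{vL/m}+RL/m)$. Every interval therefore contains $\mu$, so an output that passes the width test is accurate.

Every midpoint is at least $\mu/2$, so the test passes once $\rho\le\varepsilon\mu/2$. This holds when
$$m\ge m^*\doteq cL\Bigl(\frac R{\varepsilon\mu}+\frac v{(\varepsilon\mu)^2}\Bigr).$$
Since $v\le R\mu$, we have $\alpha\le m^*\le2^J\alpha$. The test thus passes by round $J$, with $m=O(m^*)$. Lemma 2.2 gives $Tm^*=O(LM)$. ∎

As before, substituting $\delta/(3I)$ for $\delta$ gives the probabilities stated in [6].
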